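# Region size and local noise can prescribe the degrees of a functional brain network, and nothing more

Claude

*Autonomous unpublished manuscript*

## Abstract

Brain networks in functional magnetic resonance imaging (fMRI) are built by thresholding inter-regional correlations. Estimators of these correlations are biased by region size, intra-regional correlation and noise, and different estimators give different networks. We determine which features of a network these biases can create, for the spatial model and the nine estimators of Achard et al.

When global noise is absent or has been subtracted, the biases control exactly the degree sequence. For almost every positive matrix of true correlations, region sizes can produce any prescribed degree sequence, up to one edge per region. Conversely, for every true matrix, the degrees determine the network. Two estimated networks on $J$ regions whose degrees differ by $D$ in total differ in at most $J\sqrt D$ edges, and the constant is sharp. For sparse networks on fine parcellations, the heterogeneity needed to rewrite the degrees tends to zero. If noise levels and intra-correlations may vary between regions, the hubs of such networks cannot be identified from a recording of any length.

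The wiring given the degrees is identifiable. A degree-matched network recovers it without estimating any nuisance parameter, at the minimax rate of an oracle that knows them all. Degree matching is also the only rule unaffected by these biases in a class containing the usual thresholding and spanning-tree rules.

Uncorrected global noise is more harmful. It can turn any positive connectome into any interval graph, and hence into any prescribed set of modules.

## 1. Introduction

A functional connectome is a graph whose nodes are brain regions and whose edges join strongly correlated regions. Conclusions are usually drawn from the shape of this graph. Its hubs, degree distribution and modules have been of interest since the early studies (Achard et al., 2006).

Each correlation must be estimated from many noisy voxels. Achard et al. (2023) compared nine estimators under a spatial model and computed their limits. In human data, the graphs given by two of them disagreed on about 30% of the edges, in a spatially organized way. They suggested that region size and intra-correlation may partly account for apparent topological properties such as modularity. This leaves open which properties can be artifacts and which cannot.

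*Attenuation* of a single correlation has been understood since Spearman (1904). For fMRI, Lbath et al. (2024) reduce it by clustering voxels, and Liu et al. (2022) fit a mixed model with a parametric spatial covariance. Both treat one pair of regions at a time, and both need assumptions that separate signal from noise inside a region.

*Hubs* are known empirically to be sensitive. Degree increases with community size (Power et al., 2013) and with the internal consistency of a region (Korhonen et al., 2017). Shen and Kolaczyk (2026) give conditions for recovering the nodes of highest degree when edges are flipped independently. The errors considered here are systematic, and they persist as the recording grows.

*Matrix scaling* is the closest mathematical precedent. A positive matrix can be rescaled to have constant row sums (Sinkhorn, 1964). Landa et al. (2021) showed that this removes heteroskedastic noise from a Gaussian kernel, and Zhang et al. (2023) obtained a sparse weighted version. Jebara et al. (2009) construct graphs with fixed degrees by $b$-matching. From this literature we take the idea of fixing marginals to cancel node effects. It does not describe the graphs that noise can produce, or how little noise suffices.

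We first write all nine estimators in a common form. We then characterize the graphs they can produce, bound the heterogeneity required, and show how to estimate what remains identifiable. Finally, we treat global noise. Proofs are in the appendices, where the classical tools are credited.

## 2. Materials and Methods

### 2.1. Definition of the spatial model

The voxels are partitioned into regions $\mathcal R_1,\dots,\mathcal R_J$ of sizes $N_1,\dots,N_J$. At times $t=1,\dots,T$ one observes
$$Y_i(t)=X_i(t)+\varepsilon_i(t)+e(t).\tag{1}$$
The signal $X$, local noise $\varepsilon$ and global noise $e$ are centered, mutually independent, and i.i.d. in time. Their covariances are as follows.

- The signal has covariance $\sigma_j^2\rho_{ii'}>0$ inside $\mathcal R_j$, and $\sigma_j\sigma_kr_{jk}$ between a voxel of $\mathcal R_j$ and a voxel of $\mathcal R_k$.
- The local noise has covariance $\omega_j^2\eta_{ii'}$ inside $\mathcal R_j$ and is uncorrelated between regions.
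- The global noise has variance $\sigma_e^2$.

Here $\rho$ and $\eta$ are correlation functions of the distance between voxels, and $\eta$ has finite range. The target is the inter-correlation matrix $r$. We put $\nu_j=\omega_j^2/\sigma_j^2$ and $g_j=\sigma_e/\sigma_j$.

In the *homogeneous* model of Achard et al. (2023), $\omega_j=\omega$ and $\rho$ are common to all regions. In the *heterogeneous* model they may depend on the region, as in Lbath et al. (2024) and Liu et al. (2022). An *elementary* model is a homogeneous Gaussian model with $\rho\equiv1$ and spatially white local noise.

### 2.2. Networks: notation and properties

An *array* $c$ assigns a real number $c_{jk}$ to each unordered pair of distinct regions. A *network* $x$ is an array with entries in $[0,1]$. It is a *graph* if its entries are 0 or 1. Its degrees are $d_j(x)=\sum_{k\ne j}x_{jk}$, and $\|x\|_1=\sum_{j<k}|x_{jk}|$.

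For $\tau>0$, let $G_\tau(c)$ be the graph of the pairs with $c_{jk}>\tau$. Keeping the $m$ largest entries is a special case, provided the $m$-th is positive and exceeds the next. For $a\in(0,\infty)^J$, the *rescaling* $a\cdot c$ has entries $a_ja_kc_{jk}$.

A graph is *attainable* from $r$ if it equals $G_\tau(a\cdot r)$ for some $a$ and $\tau$. By raising $\tau$ slightly and multiplying $a$ by a constant, we may assume that $\tau=1$ and that no entry of $a\cdot r$ equals 1.

An array $c$ is *generic* if $\sum z_{jk}\log c_{jk}\neq0$ for every nonzero array $z$ that has entries in $\{0,\pm1,\pm2\}$, vanishes where $c\le0$, and satisfies $\sum_kz_{jk}=0$ for all $j$. Almost every correlation matrix is generic.

### 2.3. Existing inter-correlation estimators

The correlation of averages (CA) correlates the regional means $\bar Y_j$. The average of correlations (AC) averages voxel-to-voxel correlations. Method R corrects by the correlation between two replicate voxels. Method D subtracts signals from two regions known to be disconnected, and RD combines R and D. The prefix $\ell$ means that small neighbourhoods $\mathcal V$ are averaged first.

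Let $\bar\rho_E$ and $\bar\eta_E$ denote averages over $E\times E$. From (1),
$$\mathrm{Cov}(\bar Y_j,\bar Y_k)=\sigma_j\sigma_k(r_{jk}+g_jg_k),\qquad \mathrm{Var}(\bar Y_j)=\sigma_j^2(\bar\rho_{\mathcal R_j}+\nu_j\bar\eta_{\mathcal R_j}+g_j^2).$$
This gives the limit of CA as $T\to\infty$. The other limits are in Table 1 of Achard et al. (2023). Our starting point is that every one of them has the form
$$a_ja_k\,(r_{jk}+g_jg_k)\qquad\text{or}\qquad a_ja_k\,r_{jk}.\tag{2}$$

| Estimator | $a_j^{-2}$ | Contains $g_jg_k$ |
|---|---|---|
| CA | $\bar\rho_{\mathcal R_j}+\nu_j\bar\eta_{\mathcal R_j}+g_j^2$ | yes |
| AC | $1+\nu_j+g_j^2$ | yes |
| $\ell$CA | $\bar\rho_{\mathcal V}+\nu_j\bar\eta_{\mathcal V}+g_j^2$ | yes |
| R, $\ell$R | $\rho^{\rm rep}+g_j^2$ | yes |
| D | $1+\nu_j$ | no |
| $\ell$D | $\bar\rho_{\mathcal V}+\nu_j\bar\eta_{\mathcal V}$ | no |
| RD, $\ell$RD | $\rho^{\rm rep}$ | no |

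*Table 1. Regional factors in (2). All intra-correlations are those of region $j$, and $\rho^{\rm rep}$ is the mean intra-correlation between the two replicates.*

The limiting graphs of the four difference estimators are therefore attainable from $r$. When $\sigma_e=0$, so are those of the other five. The true graph $G_\tau(r)$ is attainable as well.

### 2.4. A network estimator: degree matching (method DM)

Given a degree sequence $d$, let $x_d(c)$ be a solution of the linear program
$$\text{maximize }\sum_{j<k:\;c_{jk}>0}x_{jk}\log c_{jk}\quad\text{over networks }x\text{ with }d(x)=d\text{ that vanish where }c\le0.\tag{3}$$
Rescaling $c$ by $a$ adds the constant $\sum_jd_j\log a_j$ to the objective. Hence, as sets of solutions,
$$x_d(a\cdot c)=x_d(c).\tag{4}$$
By linear programming duality, a solution $x$ has regional thresholds $\theta_j>0$ such that
$$x_{jk}=1\ \text{ if } c_{jk}>\theta_j\theta_k,\qquad x_{jk}=0\ \text{ if } c_{jk}<\theta_j\theta_k.\tag{5}$$

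The DM estimator is $\hat x=x_d(\hat c)$, where $\hat c$ estimates any rescaling of $r$. We set $\hat x=0$ if the program is infeasible.

If $\sigma_e=0$, one can take $\hat c$ to be CA. Otherwise, given two reference regions $0,0'$ whose signals are uncorrelated with each other and with the rest, take
$$\hat c_{jk}=\widehat{\mathrm{Cov}}(\bar{\mathbf Y}_j-\bar{\mathbf Y}_0,\ \bar{\mathbf Y}_k-\bar{\mathbf Y}_{0'}),\qquad j<k.\tag{6}$$
This is the numerator of method D applied to regional means. It converges to $\sigma_j\sigma_kr_{jk}$, and by (4) it needs no denominator.

## 3. Results

### 3.1. Characterization of the attainable graphs

**Theorem 1.**

(i) *Let $r$ be generic. Let $d$ be the degree sequence of any graph with $m$ edges, all joining positively correlated regions. There is an attainable graph $G$ with $m$ edges whose degrees equal $d$, except at no more than $J/3$ regions, where they differ by one. Moreover, $G$ is a limiting CA graph of an elementary model with inter-correlations $r$, $\sigma_e=0$ and all $\sigma_j=1$.*

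(ii) *Let $r$ be arbitrary. An attainable graph $G$ is the unique solution $x_{d(G)}(r)$ of (3), so it is determined by $r$ and its own degrees. More generally, let $\phi:\mathbb R\to[0,1]$ be nondecreasing with $\phi(0)=0$, and put $x=\phi(a\cdot r)$ and $x'=\phi(a'\cdot r)$ entrywise. Then*
$$\|x-x'\|_1\le J\sqrt{\|d(x)-d(x')\|_1}.\tag{7}$$

(iii) *The factor $J$ in (7) cannot be replaced by $\gamma J$ for any constant $\gamma<1$, even for graphs with equal numbers of edges.*

In (i), size is the only nuisance parameter that differs between regions. If all correlations are positive, every degree sequence is allowed. The same connectome can then appear nearly regular or heavy-tailed, with hubs wherever one chooses. By (ii), this choice exhausts the freedom of the nuisance parameters.

The discrepancy of one cannot be removed. Take two triples of regions, with correlations near $1/2$ within triples and near $1/10$ between them, and let $d\equiv1$. Weights $1/2$ on the six inner pairs beat every perfect matching in (3). By (ii), no perfect matching is attainable.

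### 3.2. Amount of heterogeneity required

Fix $\lambda>0$ and call a pair *strong* if $r_{jk}\ge\lambda$. Let $r_{\max}$ be the largest inter-correlation. Let $\lambda_4$ be the smallest correlation between two regions joined by a chain of at most four strong pairs. We assume $\lambda_4>0$ and put
$$\kappa=\frac{r_{\max}^3}{\lambda^2\lambda_4}.$$
Since $\sqrt{1-r_{jk}}$ satisfies the triangle inequality, $1-\lambda_4\le16(1-\lambda)$. Therefore
$$\kappa\le\frac1{1-18(1-\lambda)}\qquad\text{if }\lambda>17/18.\tag{8}$$

**Theorem 2.** *Let $1\le d_-\le d_+$, and suppose every region has more than $d_++d_+(d_++1)/d_-$ strong partners.*

(i) *If all degrees of $G_\tau(a\cdot r)$ lie in $[d_-,d_+]$, then $\max a/\min a<\kappa$, and every edge has $r_{jk}>r_{\max}/\kappa$.*

(ii) *Let $r$ be generic, and let $d$ be the degree sequence of any graph with degrees in $[d_-+1,d_+-1]$. Then the conclusion of Theorem 1(i) holds, with $\max N_j/\min N_j<2\kappa^2-1$.*

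(iii) *Consider any heterogeneous Gaussian model with inter-correlations $r$, $\eta\ge0$, and $\nu_j\ge\kappa^2-1$ for all $j$. Each graph in (ii) is a true graph of another heterogeneous model in which the voxel data have exactly the same law. The intra-correlations of that model are at least $\kappa^{-2}$ times the original ones.*

To interpret this, suppose $r_{jk}=R(z_j,z_k)$, where $R$ is a continuous correlation function on a compact metric space. Suppose the empirical distribution of the region centers $z_j$ converges to a law with full support. For each $\lambda<1$, uniform continuity gives every region a number of strong partners proportional to $J$. If $d_+^2/d_-=o(J)$, we may let $\lambda\to1$, and (8) gives $\kappa\to1$. Genericity can be ensured by an arbitrarily small perturbation.

In this regime, each part has a direct meaning. By (i), any fixed heterogeneity of the factors forces some degree out of $[d_-,d_+]$, at every threshold. By (ii), vanishing relative differences in size produce every degree sequence in the stated range. By (iii), any fixed level of local noise makes all these sequences indistinguishable as descriptions of the truth.

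### 3.3. Uniqueness and accuracy of degree matching

Many sparsification rules select the set $F(c)$ of maximizers of
$$\psi(G)+\sum_{jk\in G}\varphi(c_{jk})\qquad\text{over }G\in\mathcal G.\tag{9}$$
Here $\mathcal G$ is a family of graphs, $\psi$ is any real function, and $\varphi$ is continuous and strictly increasing on $(0,\infty)$. This covers absolute thresholds, proportional thresholds, spanning trees, and spanning trees completed by the strongest remaining edges.

To assess accuracy, let $\hat c$ estimate $c=a\cdot r$, and assume that for some $K\ge1$,
$$\mathbb P\big(\sqrt T\,|\hat c_{jk}-c_{jk}|>v\big)\le K\exp(-v/K)\qquad\text{for all pairs and all }v\geq0.\tag{10}$$
For Gaussian data this holds for CA when $\sigma_e=0$, and for (6); see Appendix C.2. The errors at different pairs may be dependent.

Let $x=x_d(r)=x_d(c)$, with thresholds $\theta$ as in (5), and define
$$\theta_*=\min_{j\ne k}\theta_j\theta_k,\qquad h=\frac1{\theta_*\sqrt T},\qquad \mu_{jk}=\Big|\frac{c_{jk}}{\theta_j\theta_k}-1\Big|.$$
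We use a margin condition in the sense of Mammen and Tsybakov (1999): for some $M\ge1$,
$$\#\{jk:\mu_{jk}\le u\}\le MuJ^2\qquad\text{for all }u\ge h.\tag{11}$$

**Theorem 3.**

(i) *A nonconstant rule (9) satisfies $F(a\cdot c)=F(c)$ for all positive $a$ and $c$ if and only if $\varphi=\alpha\log+\beta$ with $\alpha>0$ and all graphs in $\mathcal G$ have the same degree sequence.*

(ii) *Under (10), if $h\le1$, the DM estimator satisfies*
$$\mathbb E\|\hat x-x\|_1\le15K^2\sum_{j<k}\exp\Big(-\frac{\mu_{jk}}{Kh}\Big)+KJ^4\exp\Big(-\frac1{2Kh}\Big).\tag{12}$$
*If also (11) holds and $h\le1/(8K\log J)$, then $\mathbb E\|\hat x-x\|_1\le C_KMhJ^2$, where $C_K$ depends only on $K$.*

(iii) *Let $0<\theta_*<1/2$ and $4/J\le h\le J^{-1/2}$. There is a finite family of elementary models with $\sigma_e=0$ on which every estimator of the true graph has maximal expected $\|\cdot\|_1$ error at least $hJ^2/64$. These models share all nuisance parameters and the true degree sequence. Their CA limits satisfy (11) with $M=1$ and the given $\theta_*$.*

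The rule in (i) is (3) restricted to graphs in $\mathcal G$. Parts (ii) and (iii) match in their dependence on $J$, $T$ and $\theta_*$. Given the degrees, knowing every nuisance parameter would not improve the minimax rate. If $d$ is the true degree sequence, the target $x$ is the true graph.

### 3.4. Effect of global noise

An interval graph is the intersection graph of a family of intervals of the real line. Every disjoint union of cliques is one.

**Theorem 4.**

(i) *Let $r$ have positive entries, and let $G$ be any interval graph on the regions. Then $G$ is a limiting CA graph of an elementary model with inter-correlations $r$ and $\sigma_e>0$.*

(ii) *Let $\Phi$ be a function of positive definite inter-correlation matrices. If $\Phi$ agrees on any two elementary models whose data have the same law, then $\Phi$ is constant.*

Thus one connectome can yield many different partitions into equal cliques. These graphs have the same degrees, so uniqueness fails once global noise is allowed. Part (ii) shows that no other invariant can replace degree matching without further information, such as disconnected regions.

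## 4. Discussion

### 4.1. Hubs depend on assumptions about noise

Under Theorem 2(iii), the same data arise from brains with different hubs, and from a brain whose graph is nearly regular. A valid test of near-regularity then has power no greater than its level, for every $T$.

In the homogeneous model, RD has the same factor in every region and therefore ranks the pairs correctly. Theorem 2 shows that on fine parcellations this protection can be lost through very small departures from homogeneity.

A different centrality score does not help. Suppose the score of region $j$ is nondecreasing in the correlations involving $j$ and invariant under rescaling. Any two positive rows are each dominated by a multiple of the other. On positive arrays, the score therefore does not depend on the correlations of $j$ at all.

### 4.2. Estimators agree once degrees are matched

By (2) and (4), CA, AC, $\ell$CA, R and $\ell$R have the same limiting degree-matched networks, even with global noise. Under the model, the systematic disagreement between CA and $\ell$CA must disappear after matching degrees. Any disagreement that remains beyond sampling error is evidence against the model.

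One case needs neither a model nor a limit. If voxel series are standardized first, AC is the sample covariance of the regional means, and CA is a rescaling of it. Inequality (7) then holds for the two empirical graphs of every data set.

### 4.3. Spurious modules require global noise

Suppose an attainable graph contains $jk$ and $j'k'$ but neither $jj'$ nor $kk'$, as happens across two modules. The factors cancel, giving $r_{jk}r_{j'k'}>r_{jj'}r_{kk'}$ when these correlations are positive. This contrast belongs to the true connectome.

Global noise can create such a contrast. Take $r_{jk}\equiv1/2$, with $g_j=1$ on one half of the regions and $g_j\approx0$ on the other. If the first half is attenuated by an additional factor $3^{-1/2}$, correlations within either half are about $\sqrt3$ times those between halves. Together with Theorem 4, this identifies when the concern of Achard et al. (2023) about modularity is justified.

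### 4.4. Limitations

First, the results are mathematical, and we have not measured these effects in data. The constructions are tuned, and Theorem 4(i) may require extreme parameters.

Second, Theorem 2 is most informative for sparse graphs on fine parcellations, whereas (7) is most informative for dense graphs.

Third, DM does not find the true degrees. With a chosen $d$, for instance a constant one, it estimates a nuisance-free summary of $r$ that generally differs from $G_\tau(r)$.

Finally, local noise that is correlated across region boundaries is outside the model.

## Appendix A. Proof of Theorem 1

### A.1. Existence of the graph

This step applies to any generic array $r$, positive semidefinite or not. The feasible set of (3) is a nonempty polytope. We recall why its vertices are half-integral (cf. Balinski, 1965).

Let $x$ be a vertex, and let $H$ be the graph of the pairs with $0<x_{jk}<1$. The incidence vectors $\mathbf 1_j+\mathbf 1_k$, $jk\in H$, are linearly independent, since otherwise $x$ could be moved in two opposite directions. So no component of $H$ has more edges than nodes. Since $d$ is integral, a node meeting $H$ meets it at least twice. Hence $H$ is a union of disjoint cycles, which are odd by independence. Consecutive weights on a cycle sum to one, so all of them equal $1/2$.

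If $x,x'$ are distinct vertices, genericity applied to $z=2(x-x')$ shows that their objective values differ. The maximizer $x$ is therefore a unique vertex. For small $\gamma>0$, it remains optimal when each $\log r_{jk}$ is replaced by $\log r_{jk}-\gamma(2x_{jk}-1)$. Duality for this modified program gives $b\in\mathbb R^J$ such that, whenever $r_{jk}>0$,
$$\log r_{jk}+b_j+b_k\ \begin{cases}\ge\gamma&\text{if }x_{jk}=1,\\ =0&\text{if }x_{jk}=1/2,\\ \le-\gamma&\text{if }x_{jk}=0.\end{cases}$$

Each cycle contributes half an odd integer to $\|x\|_1=m$. The number of cycles is thus even, and it is at most $J/3$. On half of them, keep a matching that misses exactly one node. On the other half, keep the complement of such a matching within the cycle. Together with the pairs of weight one, this gives a graph $G$ with $m$ edges. Its degrees differ from $d$ only at one node per cycle, and there by one.

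By linear independence, there is $v\in\mathbb R^J$ with $v_j+v_k=1$ on the kept pairs of $H$ and $v_j+v_k=-1$ on its other pairs. For small $\gamma'>0$, the vector $a=\exp(b+\gamma'v)$ satisfies $G=G_1(a\cdot r)$, with no ties at the threshold.

### A.2. Realization by region sizes

Multiply $a$ by a constant so that $\max_ja_j^2=1/2$, and adjust the threshold accordingly. In an elementary model with $\sigma_j=1$ and $\sigma_e=0$, the CA factor is $(1+\omega^2/N_j)^{-1/2}$. Take
$$N_j=\lceil\omega^2/(a_j^{-2}-1)\rceil.$$
As $\omega\to\infty$, this factor tends to $a_j$. There are no ties, so the limiting CA graph equals $G$ for large $\omega$. This proves (i). For later use, note that
$$\max N_j/\min N_j\longrightarrow2(\max a/\min a)^2-1.\tag{13}$$

### A.3. Uniqueness and stability

Write an attainable graph as $G=G_1(a\cdot r)$ without ties. Among all networks vanishing where $r\le0$, it is the unique maximizer of $\sum x_{jk}\log(a_ja_kr_{jk})$. By (4), it is the unique solution $x_{d(G)}(r)$.

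The proof of (7) is a counting argument. It refines the idea behind the sparsity of acyclic flows (Karger and Levine, 1998) and behind quadratic cutwidth bounds (Kloeckner, 2009).

Put $y=(x'-x)_+$ and $z=(x-x')_+$, with degrees $\alpha_j=d_j(y)$ and $\beta_j=d_j(z)$. Let $\zeta_j=\log(a'_j/a_j)$. If $y_{jk}>0$, then $r_{jk}>0$ and $\zeta_j+\zeta_k>0$. Similarly, $z_{jk}>0$ implies $\zeta_j+\zeta_k<0$. These inequalities are strict, so we may perturb $\zeta$ to make the $|\zeta_j|$ distinct and nonzero. Rank them in increasing order and define
$$s_j=\operatorname{sign}(\zeta_j)\,\big(\operatorname{rank}|\zeta_j|-\tfrac12\big).$$
Then $s_j+s_k$ has the sign of $\zeta_j+\zeta_k$, and the $2J$ numbers $\pm s_j$ are distinct elements of $\mathbb Z+\frac12$.

Let $p_{jk}=\#\{l:\ y_{jl}>0,\ s_l<s_k\}$, and suppose $y_{jk}>0$. For each $l$ counted by $p_{jk}$, the number $s_l$ lies in $(-s_j,s_k)$. For each $l$ counted by $p_{kj}$, the number $-s_l$ lies in the same interval. All these numbers are distinct, and the interval contains exactly $s_j+s_k-1$ elements of $\mathbb Z+\frac12$. Therefore
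$$s_j+s_k\ge(p_{jk}+\tfrac12)+(p_{kj}+\tfrac12).\tag{14}$$
Since $0\le y\le1$,
$$\sum_ky_{jk}(p_{jk}+\tfrac12)\ge\sum_ky_{jk}\Big(\sum_{l:\,s_l<s_k}y_{jl}+\tfrac12y_{jk}\Big)=\tfrac12\alpha_j^2.$$

Multiplying (14) by $y_{jk}$ and summing over pairs gives $\sum_js_j\alpha_j\ge\frac12\sum_j\alpha_j^2$. The same argument for $z$ and $-s$ gives $-\sum_js_j\beta_j\ge\frac12\sum_j\beta_j^2$. Now $\sum_j(\alpha_j+\beta_j)=2\|x-x'\|_1$, so the Cauchy–Schwarz inequality yields
$$\frac{\|x-x'\|_1^2}{J}\le\frac12\sum_j(\alpha_j^2+\beta_j^2)\le\sum_js_j\big(d_j(x')-d_j(x)\big)\le J\,\|d(x)-d(x')\|_1.$$
This proves (ii).

### A.4. Sharpness

Take blocks $B_1,\dots,B_L$ of $n$ regions each, with $L\ge4$ even. Put $\zeta_j=(-1)^i(2i-1)$ on $B_i$. Select the following pairs:

- all pairs inside $B_1$;
- all pairs between $B_i$ and $B_{i+1}$, for $i\le L-2$;
- any $\binom n2$ pairs between $B_{L-1}$ and $B_L$.

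On selected pairs, $\zeta_j+\zeta_k=\pm2$. Set $r_{jk}=\tau\exp(-(\zeta_j+\zeta_k)/2)$ on these pairs and $r_{jk}=0$ elsewhere. For small $\tau$, this is a correlation matrix by diagonal dominance.

The graphs $G=G_\tau(r)$ and $G'=G_\tau(\exp(\zeta)\cdot r)$ consist of the selected pairs with sum $-2$ and $+2$ respectively. Each has $\binom n2+(L-2)n^2/2$ edges.

Their degrees agree on $B_2,\dots,B_{L-2}$. The absolute degree differences add up to $n$ on $B_1$, to $n^2-\binom n2$ on $B_{L-1}$, and to $\binom n2$ on $B_L$. Hence
$$\frac{\|G-G'\|_1}{J\sqrt{\|d(G)-d(G')\|_1}}=\frac{(L-1)n^2-n}{Ln\sqrt{n^2+n}}\longrightarrow1\qquad\text{as }L,n\to\infty.\qquad\square$$

## Appendix B. Proof of Theorem 2

(i) Normalize $\tau=1$, and let $A=a_u$ be the largest factor. Let $S$ be the set of strong partners of $u$ that are not adjacent to $u$ in the graph. Then $|S|>d_+(d_++1)/d_-$, and
$$a_k\le\frac1{A\lambda}\qquad\text{for }k\in S.$$

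Let $W$ be the set of regions adjacent to a member of $S$. Counting ordered adjacent pairs in $S\times W$ gives $|S|d_-\le|W|d_+$, so $|W|>d_++1$. If $l\in W$ is adjacent to $k\in S$, then $a_lr_{kl}>A\lambda$. Since $a_l\le A$, the pair $kl$ is strong. Also $a_l>A\lambda/r_{\max}$.

The set $W$ is too large to be a clique, so it contains two nonadjacent regions $l,l'$. They are joined by a chain $l,k,u,k',l'$ of strong pairs. Hence
$$1\ge a_la_{l'}r_{ll'}>A^2\lambda^2\lambda_4/r_{\max}^2,\qquad\text{that is,}\qquad A^2r_{\max}<\kappa.$$

Every region $j$ has a neighbour, so $a_jAr_{\max}>1$ and $A/a_j<A^2r_{\max}<\kappa$. Every edge satisfies $A^2r_{jk}>1$, so $r_{jk}>r_{\max}/\kappa$. Positive semidefiniteness was not used.

(ii) Replace the nonpositive entries of $r$ by values in $(0,r_{\max}/\kappa)$. For almost every choice, the resulting array $r'$ is generic. Since $r_{\max}/\kappa\le\lambda$ and $\lambda_4>0$, the strong pairs and the numbers $r_{\max}$, $\lambda_4$ and $\kappa$ are unchanged.

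Appendix A.1 gives a graph $G=G_1(a\cdot r')$ with degrees within one of $d$, and hence in $[d_-,d_+]$. By (i), $\max a/\min a<\kappa$, and no modified pair is an edge. Thus $G=G_1(a\cdot r)$. Appendix A.2 and (13) finish the proof.

(iii) Normalize the vector from (ii) so that $\max a=1$. Then
$$v_j=\sigma_j^2(a_j^{-2}-1)\in[0,\omega_j^2].$$
In region $j$, represent the Gaussian local noise as the sum of two independent fields with covariances $v_j\eta$ and $(\omega_j^2-v_j)\eta$. Count the first field as part of the signal. The law of $Y$ is unchanged.

The new signal has variance $\sigma_j^2/a_j^2$ and the same covariances between regions, so its inter-correlations are $a\cdot r$. Its $m$ strongest pairs form $G$. Its intra-correlation is $a_j^2\rho+(1-a_j^2)\eta\ge\rho/\kappa^2$. $\square$

## Appendix C. Proof of Theorem 3

### C.1. Invariant rules

Sufficiency follows as in (4). Conversely, the finitely many closed sets $\{c:G\in F(c)\}$ cover the connected space of positive arrays. Since $F$ is nonconstant, two of them meet. So there are distinct $G,G'\in F(c)$ for some $c$. By invariance, their scores agree at every $a\cdot c$.

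Choose a pair $jk$ belonging to exactly one of them. Take $a_j=\exp(u)$ and $a_k=\exp(v)$, with all other factors equal to one. Put $f(u)=\varphi(c_{jk}\exp u)$. Equality of the scores says that $f(u+v)$ is a function of $u$ plus a function of $v$. Therefore
$$f(u+v)=f(u)+f(v)-f(0).$$
By continuity $f$ is affine, so $\varphi=\alpha\log+\beta$, with $\alpha>0$ by monotonicity.

For any $G''\in\mathcal G$, the score of $G$ minus that of $G''$ at $a\cdot c$ is now a constant plus
$$\alpha\sum_j\big(d_j(G)-d_j(G'')\big)\log a_j.$$
This difference is nonnegative for every $a$, which forces $d(G'')=d(G)$.

### C.2. Upper bound

We first check (10) for Gaussian data. Bernstein's inequality for products of Gaussian variables gives (10) for sample variances and covariances, with $K$ depending only on a bound on the variances. This covers (6). For CA, normalize the two population variances to one. If the three sample moments have errors at most $u\le1/2$, the sample correlation has error at most $2u/(1-u)\le4u$. For $u>1/2$, the bound $4u$ is trivial. So (10) holds with an absolute constant.

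Now put $V_{jk}=\sqrt T|\hat c_{jk}-c_{jk}|$ and $y_{jk}=\hat c_{jk}/(\theta_j\theta_k)$. Then $y_{jk}$ is within $hV_{jk}$ of $c_{jk}/(\theta_j\theta_k)$.

Work on the event $\mathcal E$ that all $V_{jk}\le1/(2h)$. By (5), $y_{jk}\ge1/2$ wherever $x_{jk}>0$, so $x$ is feasible for the program defining $\hat x$. Optimality of $\hat x$ and equality of the degrees give
$$\sum|\hat x_{jk}-x_{jk}|\,L_{jk}\ge0,\qquad L_{jk}=\operatorname{sign}(\hat x_{jk}-x_{jk})\log y_{jk},$$
where the sum runs over the pairs on which $\hat x$ and $x$ differ. Summing over the same pairs,
$$\|\hat x-x\|_1\le\sum|\hat x_{jk}-x_{jk}|\,(1+L_{jk}/h)\le\sum(1+L_{jk}/h)_+.\tag{15}$$

If $\hat x_{jk}>x_{jk}$, then $c_{jk}\le\theta_j\theta_k$ by (5). Thus $L_{jk}\le y_{jk}-1\le hV_{jk}-\mu_{jk}$.

If $\hat x_{jk}<x_{jk}$, then $c_{jk}\ge\theta_j\theta_k$ and $y_{jk}\ge1/2$. Using $\exp(h)\le1+2h$, we get
$$h+L_{jk}=\log\frac{\exp h}{y_{jk}}\le2\big(\exp(h)-y_{jk}\big)_+\le2(2h+hV_{jk}-\mu_{jk})_+.$$

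In both cases, the term in (15) is at most $2(2+V_{jk}-\mu_{jk}/h)_+$. Bound (10) also holds for negative $v$, because $K\ge1$. Integrating it gives
$$\mathbb E(2+V_{jk}-u)_+\le K^2\exp\big((2-u)/K\big).$$
Since $2\exp(2)<15$, this yields the first term of (12). Outside $\mathcal E$ the loss is at most $J^2$, and $\mathbb P(\mathcal E^c)\le KJ^2\exp(-1/(2Kh))$. This yields the second term.

Under (11), grouping the pairs by $(i-1)h\le\mu_{jk}<ih$ bounds the sum in (12) by $MhJ^2\sum_{i\ge1}i\exp(-(i-1)/K)$. If $h\le1/(8K\log J)$, then $\exp(-1/(4Kh))\le\min(J^{-2},4Kh)$. The second term is then at most $4K^2hJ^2$.

### C.3. Lower bound

We use Assouad's method (see Tsybakov, 2009), with switches that preserve degrees. Let $q=\lfloor hJ/2\rfloor\ge2$ and $u=h/64$. Form $\lfloor J/(2q)\rfloor$ disjoint blocks, each made of $q$ couples $(j,j^*)$.

Set $r_{jj^*}=(1+u)/2$. For every two couples $(j,j^*)$ and $(k,k^*)$ in one block, choose a sign $s=\pm1$ and set
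$$r_{jk}=r_{j^*k^*}=\tfrac12(1+su),\qquad r_{jk^*}=r_{j^*k}=\tfrac12(1-su).$$
All other inter-correlations are zero. The number of signs is at least $\frac{J}{4q}\binom q2\ge Jq/16\ge hJ^2/64$.

At $u=0$ we have $r\succeq I/2$. The perturbation has absolute row sums at most $qu\le1/128$, so $r\succeq I/4$. Whatever the signs, the true graph $G_{1/2}(r)$ has degree $q$ in the blocks and degree zero elsewhere.

Take an elementary model with regions of common size $N$, $\sigma_j^2=2\theta_*$, $\omega^2=N(1-2\theta_*)$ and $\sigma_e=0$. The deviations from the regional means are independent of those means, and their law does not depend on $r$. The means have covariance and correlation matrix
$$c=2\theta_*r+(1-2\theta_*)I\succeq I/4.$$
With $\theta_j=\sqrt{\theta_*}$, the margins equal $u$ on at most $hJ^2/2$ pairs and equal 1 on the others. So (11) holds with $M=1$.

Changing one sign gives a matrix $c'$ with $\|c-c'\|_F^2=32\theta_*^2u^2=1/(128T)$. The eigenvalues $\xi_i$ of $c'^{-1/2}(c-c')c'^{-1/2}$ therefore satisfy $\sum\xi_i^2\le1/(8T)$. In particular $|\xi_i|<1/2$, and the Kullback–Leibler divergence between the two data laws is
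$$\frac T2\sum_i\big(\xi_i-\log(1+\xi_i)\big)\le\frac T2\sum_i\xi_i^2\le\frac1{16}.$$
By Pinsker's inequality, their total variation distance is below $1/2$.

The two true graphs differ on the four pairs attached to that sign. For any estimator, the two losses on these pairs add up to at least 4, so the two expected losses add up to at least 2. Averaging over all sign vectors, each sign contributes at least 1 to the risk. Different signs concern disjoint pairs, which proves (iii). $\square$

## Appendix D. Proof of Theorem 4

(i) The construction adapts the two-dimensional dot product representation of interval graphs (Fiduccia et al., 1998).

Represent $G$ by intervals $[\ell_j,u_j]$ with distinct endpoints. Put $p_j=B\exp(\gamma\ell_j)$ and $q_j=B^{-1}\exp(-\gamma u_j)$. Then
$$p_jq_k+p_kq_j=\exp\big(\gamma(\ell_j-u_k)\big)+\exp\big(\gamma(\ell_k-u_j)\big).$$
For large $\gamma$, this is below $\min r_{jk}$ when the intervals meet, and above 1 when they do not. Fix such a $\gamma$, and choose $B$ so large that $p_j>q_j$ for all $j$.

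Define $g_j=(p_j-q_j)/\sqrt2$ and $v_j=(p_j+q_j)/\sqrt2$. Since $v_jv_k-g_jg_k=p_jq_k+p_kq_j$, the ratio
$$\frac{r_{jk}+g_jg_k}{v_jv_k}$$
is above 1 on the edges of $G$ and below 1 on the other pairs.

Take $\sigma_e=1$ and $\sigma_j=1/g_j$. Choose $\tau>0$ with $v_j^2/\tau>1+g_j^2$ for all $j$, and set
$$N_j=\Big\lceil\frac{g_j^2\omega^2}{v_j^2/\tau-1-g_j^2}\Big\rceil.$$
As $\omega\to\infty$, the CA factor $(1+g_j^2+g_j^2\omega^2/N_j)^{-1/2}$ tends to $\sqrt\tau/v_j$. By (2), the limiting CA graph at threshold $\tau$ equals $G$ for large $\omega$.

(ii) For a positive definite covariance matrix $S$ of the regional signals, let $\Psi(S)$ be the value of $\Phi$ at the corresponding correlation matrix. Then $\Psi(DSD)=\Psi(S)$ for every positive diagonal matrix $D$.

With the same local noise, the elementary models $(S,\sigma_e=1)$ and $(S+\mathbf1\mathbf1^\top,\sigma_e=0)$ have the same data law. Hence $\Psi(S+\mathbf1\mathbf1^\top)=\Psi(S)$. For a positive vector $g$ and $D=\operatorname{diag}(g)$, it follows that
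$$\Psi(S+gg^\top)=\Psi(D^{-1}SD^{-1}+\mathbf1\mathbf1^\top)=\Psi(S).$$

The matrices $gg^\top$ with $g>0$ span all symmetric matrices, because a quadratic form vanishing on an open orthant is zero. Given positive definite $S$ and $S'$, we can therefore write $S+P=S'+P'$, where $P$ and $P'$ are finite sums of such matrices. Thus
$$\Psi(S)=\Psi(S+P)=\Psi(S'+P')=\Psi(S').\qquad\square$$
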